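# The Dimension-Free Stationarity Rate of On-Policy Contextual Linear Optimization with Bandit Feedback Is $T^{-3/5}$, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In on-policy contextual linear optimization, a learner draws a cost prediction from its current model, executes the decision that is optimal for that prediction, and observes the cost incurred. Benslimane, Ye, Van Hentenryck and Grigas (2026) bound the average squared policy-gradient norm by $O(T^{-1/2})$. We show that the best exponent in a dimension-free bound of this kind is $3/5$. We use three of their assumptions: costs and decisions of bounded Euclidean norm, prediction densities that are smooth in $L^1$, and a score function estimator of bounded variance. A new hybrid estimator attains $O(T^{-3/5})$ without realizability or coverage, given the Jacobians of the policy's mean decision. Conversely, every on-policy learner with bandit feedback incurs $\Omega(T^{-3/5}/\log^{17/5}T)$ on some instance, even if it knows the policy class. The hard instances are top-2 selection problems with $O(T^{7/5})$ items and a specially constructed policy class with $O(\log^2T)$ parameters.

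## 1 Introduction

A predict-then-optimize policy that is trained while in use learns only about the decisions it takes. Benslimane et al. (2026) study this problem for linear objectives. Their method mixes a score function gradient with a plug-in gradient built from a nuisance estimate of the mean cost. It reaches stationarity at the rate $T^{-1/2}$, with constants that do not explicitly involve any dimension.

That rate is optimal for a learner that sees only noisy gradients of a generic smooth function (Arjevani et al., 2023). Here the learner knows more. The policy value is an unknown linear functional of a known smooth map, the mean decision. How much can this structure improve the rate?

We determine the answer up to a logarithmic factor. The rate is $T^{-3/5}$, so about $\epsilon^{-10/3}$ rounds are needed for gradient norm $\epsilon$. This lies strictly between the $\epsilon^{-4}$ of stochastic gradient descent and the $\epsilon^{-3}$ of variance-reduced methods.

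**Contributions.** *First*, under Assumptions 1–3 below, we attain $O(T^{-3/5})$ with one sample per round and exact Jacobians of the known mean-decision map. The score function estimates the gradient, and the plug-in term estimates how the gradient changes. *Second*, we prove a lower bound for all on-policy learners with bandit feedback. For large $T$, and when the noise level satisfies $\sigma^2\ge L\Delta$, it matches the upper bound up to logarithms in $T$, $\sigma$, the smoothness $L$ and the initial gap $\Delta$. *Third*, we show that the hard instances satisfy the remaining hypotheses of the plug-in theorem of Benslimane et al., with a strong-convexity constant $\lambda$ that is inverse polynomial in $T$. The exponent therefore cannot improve in any bound that is only polylogarithmic in $1/\lambda$ and the dimensions.

### 1.1 Literature review

**Decision-focused learning with partial feedback.** Predictors can be trained through their decisions by surrogate losses (Elmachtoub and Grigas, 2022) or perturbed optimizers (Berthet et al., 2020). Hu et al. (2024) treat logged bandit data. Our model, assumptions and criterion come from Benslimane et al. (2026), as does the idea of combining score function and plug-in signals in this model. They prove no lower bound.

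**Policy gradient complexity.** Plain policy gradient needs $O(\epsilon^{-4})$ samples (Yuan et al., 2022). With importance weights of bounded variance, Xu et al. (2019) obtained $O(\epsilon^{-10/3})$, which Xu et al. (2020) improved to $O(\epsilon^{-3})$. Paczolay et al. (2026) reach $O(\epsilon^{-3})$ without that condition, using a coupled estimator that is smooth in mean square. Our lower bound shows that $L^1$ smoothness is not enough for this rate. Paczolay et al. also prove lower bounds, in a black-box model that hides actions and lets rewards depend on the parameter. In ours, actions are observed and the policy class is known.

**Gradient tracking.** Our estimator has the recursive form of SPIDER and STORM (Fang et al., 2018; Cutkosky and Orabona, 2019), but its increments are biased. We remove the effect of the bias with an update that cancels a cross term in a Lyapunov function, a standard device in adaptive control (Narendra and Annaswamy, 1989). Jiang et al. (2024) learn a curvature model online in deterministic non-convex optimization.

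**Lower bounds for stationarity.** We borrow hidden paths from Vavasis (1993) and Bubeck and Mikulincer (2020), chains from Carmon et al. (2020), and rarely revealed links from Arjevani et al. (2023). Hollender and Zampetakis (2023) use a periodic tiling to hide both the minima and the maxima of a bounded function. Nested paths appear in the fixed-dimension bounds of arXiv:2612.42959. These works concern local derivative oracles. Our hard objective must also be the value of a known policy class under a cost vector of bounded norm, and this constraint produces the new exponent.

## 2 Dimension-free on-policy learning with bandit feedback

Contexts and costs $(x_t,c_t)$ are i.i.d., and $f^\star(x)=\mathbb E[c\mid x]$. The learner knows a compact set $\mathcal W\subset\mathbb R^{d_w}$, an oracle $w^\star(\hat c)\in\arg\min_{w\in\mathcal W}\hat c^\top w$, and densities $p_\theta(\cdot\mid x)$ for $\theta\in\mathbb R^{d_\theta}$.

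An *on-policy learner* chooses $\theta_t$ by any randomized rule based on the past. A prediction $\hat c_t\sim p_{\theta_t}(\cdot\mid x_t)$ is drawn, and $w_t=w^\star(\hat c_t)$ is executed. The learner observes $x_t$, $\hat c_t$, $w_t$ and $y_t=c_t^\top w_t$. The mean decision, policy value and score function estimator are
$$w^\star_\theta(x)=\mathbb E_{\hat c\sim p_\theta(\cdot\mid x)}[w^\star(\hat c)],\qquad V(\theta)=\mathbb E_x[f^\star(x)^\top w^\star_\theta(x)],\qquad g_t^{\rm score}=y_t\nabla_\theta\log p_{\theta_t}(\hat c_t\mid x_t).$$
Vector norms are Euclidean and matrix norms are operator norms.

**Assumption 1 (Boundedness).** $\|w\|\le B_{\mathcal W}$ on $\mathcal W$, and $\|c_t\|\le B_c$ almost surely.

**Assumption 2 ($L^1$ smoothness).** The density is twice continuously differentiable in $\theta$, and for all $x,\theta,\theta'$,
$$\int\|\nabla_\theta p_\theta(\hat c\mid x)\|\,d\hat c\le M,\qquad \int\|\nabla_\theta p_\theta(\hat c\mid x)-\nabla_\theta p_{\theta'}(\hat c\mid x)\|\,d\hat c\le M_\nabla\|\theta-\theta'\|.$$

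**Assumption 3 (Second moment).** $\mathbb E[\|g_t^{\rm score}\|^2\mid\theta_t=\theta]\le\sigma^2$ for every $\theta$.

Put $L=B_cB_{\mathcal W}M_\nabla$ and let $\Delta\ge V(\theta_1)-\inf V$. The plug-in theorem of Benslimane et al. (2026, Theorem 2.2) makes these assumptions, with $\sigma^2$ equal to their variance bound plus their squared gradient bound. For the pure score function update it gives $O((L\Delta+\sigma^2)/\sqrt T)$. Their hybrid update also needs a realizable nuisance class whose least-squares risk is $\lambda$-strongly convex under every policy.

### 2.1 Plug-in estimation of gradient increments

The matrix
$$\Gamma_t(x)=\nabla_\theta w^\star_{\theta_{t+1}}(x)-\nabla_\theta w^\star_{\theta_t}(x)\in\mathbb R^{d_w\times d_\theta}$$
can be computed without feedback, and
$$\nabla V(\theta_{t+1})-\nabla V(\theta_t)=\mathbb E_x[\Gamma_t(x)^\top f^\star(x)].\tag{1}$$
We keep a running gradient estimate $\bar g_t$ and carry it from one policy to the next by substituting a nuisance function $f_t$ into (1). The residual $g_t^{\rm score}-\bar g_t$ then corrects both $\bar g_t$ and $f_t$. The nuisance is trained only in directions that affect these increments, and it need not converge to $f^\star$.

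### 2.2 Hybrid gradient tracking algorithm

Let $\Pi_a$ denote projection onto the centered ball of radius $a$.

**Algorithm 1.** *Input:* $\theta_1$, a warm-up length $n$, and step sizes $\alpha,\beta,\eta$.

1. Play $\theta_1$ for $n$ rounds. Set $\theta_{n+1}=\theta_1$, $f_{n+1}\equiv0$ and $\bar g_{n+1}=\Pi_\sigma(\frac1n\sum_{t\le n}g_t^{\rm score})$.
2. For $t=n+1,\dots,T$, play $\theta_t$, form $r_t=g_t^{\rm score}-\bar g_t$, and set
$$\begin{aligned}
\theta_{t+1}&=\theta_t-\beta\bar g_t,\\
\bar g_{t+1}&=\Pi_\sigma\big(\bar g_t+\alpha r_t+\Gamma_t(x_t)^\top f_t(x_t)\big),\\
f_{t+1}(x)&=\Pi_{B_c}\big(f_t(x)+\eta\,\Gamma_t(x)r_t\big)\quad\text{for all }x.
\end{aligned}$$

The function $f_t$ is stored through the past iterates and residuals. Evaluating it at $x_t$ takes $O(t)$ Jacobian evaluations.

### 2.3 Convergence results

**Theorem 2.1 (Upper bound).** *Let Assumptions 1–3 hold and let $1\le n\le T$. With $\alpha=(nT)^{-1/2}$, $\beta=L^{-1}\sqrt{\alpha/(12n)}$ and $\eta=nB_c^2/\sigma^2$, Algorithm 1 satisfies*
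$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla V(\theta_t)\|^2\le 9L\Delta\Big(\frac nT\Big)^{3/4}+\frac{5\sigma^2}{\sqrt{nT}}.$$
*If $L\Delta\le\sigma^2\le L\Delta T$ and $n=\lceil(\sigma^2/(L\Delta))^{4/5}T^{1/5}\rceil$, the right side is at most $21(L\Delta)^{2/5}(\sigma^2/T)^{3/5}$.*

**Theorem 2.2 (Lower bound).** *There are absolute constants $\delta,C,T_0>0$ with the following property. Let $L,\Delta,\sigma>0$ satisfy $L\Delta\le\sigma^2$, and let $T\ge T_0(\sigma^2/(L\Delta))^2$. There is a problem with one context,*
$$\mathcal W=\{w\in\{0,1\}^{d_w}:\mathbf 1^\top w=2\},\qquad d_w\le CT^{7/5},\qquad d_\theta\le C\log^2T,$$
*one policy class, and finitely many cost distributions such that:*

*(i) each distribution satisfies Assumptions 1–3 with the given $L$ and $\sigma$, and $\sup V-\inf V\le\Delta$;*

*(ii) for every on-policy learner that outputs $\hat\theta$ after $T$ rounds of bandit feedback, one of the distributions gives*
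$$\mathbb E\|\nabla V(\hat\theta)\|^2\ge\frac{\delta\,(L\Delta)^{2/5}(\sigma^2/T)^{3/5}}{(\log T)^{17/5}}.$$

Taking $\hat\theta$ to be a uniformly random iterate gives the same bound for the average in Theorem 2.1.

**Proposition 2.3 (Remaining hypotheses).** *For $L=\sigma=1$, the instances in Theorem 2.2 can be chosen so that $B_c=1$, $M\le1$, and:*

*(i) the prediction can be written as $\hat c=\mu_\theta(\varepsilon)$, where the law of $\varepsilon$ does not depend on $\theta$ and $\nabla_\theta\mu_\theta$ is bounded by $1$ and $1$-Lipschitz in $\theta$;*

*(ii) the nuisance class $f_\phi=\phi$, $\|\phi\|\le1$, is realizable, its squared-loss gradients have norm at most $8$, and the plug-in estimator $(w_t^\top\phi)\nabla_\theta\log p_{\theta_t}(\hat c_t)$ has second moment at most $1$;*

*(iii) the least-squares nuisance risk is $\lambda$-strongly convex under every policy, with $\lambda=1/d_w$.*

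Thus, even under all the hypotheses of the plug-in theorem, no learner has a guarantee of the form $\mathrm{poly}(d_\theta,\log d_w,\log(1/\lambda))\,T^{-a}$ with $a>3/5$ when the other constants are held fixed.

**Scope of the analysis.** Theorem 2.1 counts rounds of interaction and treats the Jacobians and problem constants as available. It also holds under semi-bandit and full feedback, since both reveal $y_t$. Theorem 2.2 is specific to on-policy sampling and bandit feedback. It does not exclude faster rates for fixed $d_w$, for fixed $\lambda$, or for particular classes such as Gaussian policies. Neither theorem concerns surrogate objectives.

## 3 A hard selection problem

This section outlines the construction, ignoring logarithms and taking $L=\sigma=\Delta=1$. The proof is in Appendices B and C.

**A list hidden in the costs.** The cost vector encodes $K$ random keys. Key $j$ identifies a few items whose costs spell out keys $j-1$ and $j+1$. Every nearly stationary parameter reveals the last key.

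**The exponent.** The norm bound allows $K$ cost entries of size $\gamma\approx K^{-1/2}$. The value has bounded range, so each link may change it by about $1/K$. Link items are therefore selected with probability $\mu\approx K^{-1/2}$. Assumption 2 lets such a probability switch on over a distance $\sqrt\mu$, which gives a squared slope of $\gamma^2\mu\approx K^{-3/2}$. Reading one link through unit noise takes $1/(\gamma^2\mu)$ rounds. Hence $T\approx K^{5/2}$, and the squared slope is $T^{-3/5}$.

**Storing progress.** The policy must retain the value of all links passed so far, but it cannot give probability $K^{-1/2}$ to each of $K$ items. We merge links as in a binary indexed tree (Fenwick, 1994). A block of $2^r$ links is typically represented by one item of cost about $2^{r/2}\gamma$ and probability about $2^{r/2}\mu$. Only logarithmically many blocks are active at once, which keeps the score variance bounded.

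## 4 Conclusion

Under Assumptions 1–3, the linear structure of the objective improves the dimension-free stationarity rate from $T^{-1/2}$ to $T^{-3/5}$. For on-policy learning with bandit feedback, at most a logarithmic factor remains to be gained. We leave open whether semi-bandit feedback changes the exponent.

## Appendix

**Organization.** Appendix A proves Theorem 2.1. Appendix B constructs the hard objective. Appendix C realizes it as a policy value and proves Theorem 2.2 and Proposition 2.3. The letter $C$ denotes an absolute constant that may change between lines.

## A Convergence analysis: hybrid gradient tracking

We use two facts from Benslimane et al. (2026, Corollary A.1 and the proof of Lemma C.3). Under Assumptions 1–2, the Jacobian $\nabla_\theta w^\star_\theta(x)$ is bounded and $B_{\mathcal W}M_\nabla$-Lipschitz in $\theta$, and $g_t^{\rm score}$ is unbiased for $\nabla V(\theta_t)$. Consequently $V$ is $L$-smooth, (1) holds, and
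$$\|\Gamma_t(x)\|\le (L/B_c)\,\beta\|\bar g_t\|.\tag{2}$$
Assumption 3 and Jensen's inequality give $\|\nabla V\|\le\sigma$.

For $t>n$, let $\mathbb E_t$ condition on the first $t-1$ rounds. These rounds determine $\theta_t,\bar g_t,f_t,\theta_{t+1}$ and $\Gamma_t$. Define
$$e_t=\bar g_t-\nabla V(\theta_t),\qquad \mathcal E_t=\mathbb E_x\|f_t(x)-f^\star(x)\|^2,\qquad \Psi_t=\|e_t\|^2+\mathcal E_t/\eta.$$

**Lemma A.1 (One-step tracking).** *For $t>n$,*
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-2\alpha\|e_t\|^2+8\alpha^2\sigma^2+\alpha\|\bar g_t\|^2.$$

*Proof.* We have $\mathbb E_tr_t=-e_t$ and $\mathbb E_t\|r_t\|^2\le4\sigma^2$. Put
$$B_t=\mathbb E_x[\Gamma_t(x)^\top(f_t(x)-f^\star(x))],\qquad Z_t=\alpha r_t+\Gamma_t(x_t)^\top f_t(x_t)-\mathbb E_x[\Gamma_t(x)^\top f^\star(x)].$$
Then $\mathbb E_tZ_t=-\alpha e_t+B_t$, and (2) gives $\mathbb E_t\|Z_t\|^2\le8\alpha^2\sigma^2+8L^2\beta^2\|\bar g_t\|^2$. Projection is nonexpansive and $\|\nabla V(\theta_{t+1})\|\le\sigma$, so (1) gives $\|e_{t+1}\|\le\|e_t+Z_t\|$. Hence
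$$\mathbb E_t\|e_{t+1}\|^2\le(1-2\alpha)\|e_t\|^2+2\langle e_t,B_t\rangle+8\alpha^2\sigma^2+8L^2\beta^2\|\bar g_t\|^2.$$
Similarly, $\|f_{t+1}(x)-f^\star(x)\|\le\|f_t(x)-f^\star(x)+\eta\Gamma_t(x)r_t\|$ for every $x$. Squaring, integrating, and using (2) and $\eta\sigma^2/B_c^2=n$, we get
$$\mathbb E_t\mathcal E_{t+1}/\eta\le\mathcal E_t/\eta-2\langle e_t,B_t\rangle+4nL^2\beta^2\|\bar g_t\|^2.$$
The bias $B_t$ cancels when the two inequalities are added. Finally, $(8+4n)L^2\beta^2\le12nL^2\beta^2=\alpha$. ∎

*Proof of Theorem 2.1.* The warm-up gives $\mathbb E\|e_{n+1}\|^2\le\sigma^2/n$, and $\mathcal E_{n+1}/\eta\le\sigma^2/n$. Sum Lemma A.1 over $n<t\le T$ and divide by $2\alpha$:
$$\sum_{t>n}\mathbb E\Big[\|e_t\|^2-\tfrac12\|\bar g_t\|^2\Big]\le\frac{\sigma^2}{n\alpha}+4\alpha\sigma^2T=5\sigma^2\sqrt{T/n}.$$
Since $L\beta\le1/2$, smoothness gives
$$V(\theta_{t+1})\le V(\theta_t)-\frac\beta2\Big(\|\nabla V(\theta_t)\|^2+\tfrac12\|\bar g_t\|^2-\|e_t\|^2\Big).$$
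Therefore $\sum_{t>n}\mathbb E\|\nabla V(\theta_t)\|^2\le2\Delta/\beta+5\sigma^2\sqrt{T/n}$, where $2\Delta/\beta\le7L\Delta n^{3/4}T^{1/4}$.

Smoothness also gives $\|\nabla V(\theta_1)\|^2\le2L\Delta$. The warm-up thus contributes at most $2L\Delta n\le2L\Delta n^{3/4}T^{1/4}$, which proves the first claim.

For the second, $n_0=(\sigma^2/(L\Delta))^{4/5}T^{1/5}$ lies in $[1,T]$, so $n_0\le n\le\min(2n_0,T)$. Substitute these bounds and use $9\cdot2^{3/4}+5\le21$. ∎

## B Construction of the hard objective

### B.1 A function whose stationary points reveal a key

Fix a $C^\infty$ function $\chi$ that equals $1$ on $(-\infty,\frac13]$, equals $0$ on $[\frac23,\infty)$, and has negative derivative in between. Fix a $C^\infty$ function $\kappa:\mathbb R\to[0,1]$ with compact support in $(0,1)$ that equals $1$ on $[\frac13,\frac23]$. Put
$$\varphi(y)=(25-y^2)\chi(|y|-4),\qquad \omega(y)=\int_0^{|y|}(1-\chi(v-1))\,dv.$$
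The function $\varphi$ takes values in $[0,25]$, is nonincreasing in $|y|$, vanishes for $|y|\ge5$, and has $\varphi'(y)=-2y$ on $[-4,4]$. The function $\omega$ vanishes on $[-1,1]$, has $\omega'(y)=\operatorname{sign}y$ for $|y|\ge2$, and differs from $|y|$ by at most $2$.

**The counter.** Let $K=2^R\ge4$ and let $D$ be an integer with $R\le D\le\sqrt K$. For $j\ge1$, the *rank* $r(j)$ is the largest $r$ such that $2^r$ divides $j$. Put $j^-=j-2^{r(j)}$, $s_j=2^{r(j)/2}$ and $s_0=1$. Define $\mathcal L(0)=\emptyset$ and $\mathcal L(j)=\{j\}\cup\mathcal L(j^-)$.

For $i\ge1$, we have $i\in\mathcal L(j)$ exactly when $i\le j<i+2^{r(i)}$. In particular $\mathcal L(j+1)\subseteq\mathcal L(j)\cup\{j+1\}$. The ranks in $\mathcal L(j)$ are the positions of the ones in the binary expansion of $j$, and $r(j+1)$ is the position of its lowest zero. Hence
$$\text{the elements of }\mathcal L(j)\cup\{j+1\}\text{ have distinct ranks.}\tag{3}$$

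Let $\Lambda=100\sup|\kappa'|$ and $\tau_0=0$. For $0\le j\le K$, set
$$\ell_j=\Lambda D(s_j+s_{j+1}),\qquad \tau_{j+1}=\tau_j+\ell_j,\qquad I_j=[\tau_j,\tau_{j+1}].$$
Write $\chi_j(u)=\chi((u-\tau_j)/\ell_j)$ and $\kappa_j(u)=\kappa((u-\tau_j)/\ell_j)$.

**The function.** The variable is $\zeta=(u,z_0,\dots,z_R)$, with $u\in\mathbb R$ and $z_r\in\mathbb R^D$. Its dimension is $N=1+(R+1)D\le3D^2$. For $1\le j\le K$ and $b\in\{\pm1\}^D$, put
$$\bar z_j=z_{r(j)}/s_j,\qquad \rho_{j,b}=\chi(2\|\bar z_j-b\|),\qquad \bar\rho_{j,b}=\chi(\|\bar z_j-b\|).$$
Given *keys* $b_1,\dots,b_K\in\{\pm1\}^D$, write
$$\rho_j=\rho_{j,b_j},\qquad\bar\rho_j=\bar\rho_{j,b_j},\qquad\psi_j=\sum_{i=1}^D\varphi(\bar z_{j,i}-b_{j,i}).$$
Set $\rho_0=\bar\rho_0=1$ and $\psi_0=0$. Note that $\rho_j>0$ implies $\bar\rho_j=1$. For $0\le j\le K$, let
$$S_j=2(u-\tau_j)\rho_j+2\sum_{i\in\mathcal L(j)}(\tau_i-\tau_{i^-})\rho_i.$$
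In particular $S_0=2u$ and $S_K=2u\rho_K$. Define
$$U=\begin{cases}
S_0,&u\le0,\\
\chi_jS_j+(1-\chi_j)S_{j+1}+\kappa_j\big(s_{j+1}\bar\rho_j\psi_{j+1}+s_j\bar\rho_{j+1}\psi_j\big),&u\in I_j,\ j<K,\\
\chi_KS_K,&u\ge\tau_K,
\end{cases}$$
and
$$F=U-u-\sum_{r=0}^R\sum_{i=1}^D2^{r/2}\omega(2^{-r/2}z_{r,i}).$$
These functions are smooth because $U=S_j$ near $u=\tau_j$.

Call the terms containing $\kappa_j$ *links*, and write the rest of $U$ as $\sum_{k=0}^KW_k(u)\rho_k$. The coefficients in each $S_j$ telescope to $2u$. On $I_j$ with $j<K$, we have
$$W_k\ge0,\qquad\sum_kW_k=2u,\qquad W_k'\le0\ \text{ for }k\notin\{j,j+1\}.\tag{4}$$
The last claim holds because each such $W_k$ is constant or a positive multiple of $\chi_j$.

Let $\delta_0>0$ be the smaller of $\frac14$ and $\min\{|\chi'(y)|:\frac14\le\chi(y)\le\frac34\}$.

**Lemma B.1 (Stationary points).** *If $\|\nabla F(\zeta)\|\le\delta_0$, then $\operatorname{sign}(z_R)=b_K$.*

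*Proof.* For $u\le0$ we have $\partial_uF=1$. For $u\ge\tau_K$, either $\rho_K=0$ and $\partial_uF=-1$, or $\rho_K>0$ and the conclusion holds. It remains to exclude $u\in I_j$ with $j<K$.

*No cancellation.* By (3), each block $z_r$ enters $U(u,\cdot)$ through at most one index $k$. As a function of $z_{r,i}$ alone, every term of $F$ is then nondecreasing to the left of $s_kb_{k,i}$ and nonincreasing to the right. This uses $W_k\ge0$, the nonnegativity of the link factors, and $\omega=0$ on $[-1,1]$. If there is no such $k$, only the $\omega$ terms depend on $z_r$.

In both cases, the $z_r$-gradient of each single term has norm at most $\|\nabla_{z_r}F\|\le\delta_0$. Applied to the $\omega$ terms, this gives $|2^{-r/2}z_{r,i}|<2$ for all $r,i$.

*Outer thirds of $I_j$.* Let $k=j$ in the first third and $k=j+1$ in the last. The $u$-derivative of the links is at most $25D(s_j+s_{j+1})\sup|\kappa'|/\ell_j=\frac14$ in absolute value. Hence $|\partial_uF-(2\rho_k-1)|\le\frac14$. This forces $\rho_k\in[\frac14,\frac34]$, and in particular $k\ge1$.

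Here $W_k=2(u-\tau_{k^-})\ge\frac43\ell_{k-1}\ge s_k$. So $W_k\rho_k$ has $z_{r(k)}$-gradient of norm at least $2\delta_0$, a contradiction.

*Middle third of $I_j$.* Here $\kappa_j=1$ and $\kappa_j'=0$. Suppose $\rho_j>0$. Then $\bar\rho_j=1$, and the link $s_{j+1}\bar\rho_j\psi_{j+1}$ has $z_{r(j+1)}$-gradient $-2(\bar z_{j+1}-b_{j+1})$. It follows that $\|\bar z_{j+1}-b_{j+1}\|\le\frac18$, so $\rho_{j+1}=1$.

The other link shows in the same way that $\rho_{j+1}>0$ implies $\rho_j=1$; for $j=0$ this holds by definition. Thus $\rho_j=\rho_{j+1}\in\{0,1\}$.

Now $\partial_uF=\sum_kW_k'\rho_k-1$. If the common value is $0$, then (4) gives $\partial_uF\le-1$. If it is $1$, then (4) gives $\partial_uF\ge\sum_kW_k'-1=1$. Both contradict the hypothesis. ∎

### B.2 Separating the keys from the parameter

We next write $U=W_0+\sum_ah_am_a$, where the functions $m_a\ge0$ do not depend on the keys and the numbers $h_a$ do not depend on $\zeta$. There are two kinds of label $a$.

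- A *storage label* is $a=(j,b)$, with $1\le j\le K$ and $b\in\{\pm1\}^D$. With $A_j=\tau_{j+1}-\tau_{j^-}$, set
$$m_a=(s_j/A_j)W_j\rho_{j,b},\qquad h_a=(A_j/s_j)\mathbf 1\{b=b_j\}.$$
- A *link label* is $a=(j,b,k,i,v)$, with $0\le j\le K$, $1\le k\le K$, $|j-k|=1$, $b\in\{\pm1\}^D$, $1\le i\le D$ and $v\in\{\pm1\}$. Set
$$m_a=\kappa_{\min(j,k)}\,\bar\rho_{j,b}\,\varphi(\bar z_{k,i}-v),\qquad h_a=s_k\mathbf 1\{b=b_j,\ v=b_{k,i}\}.$$
For $j=0$ only one fixed value $b=b_0$ is used, and $\bar\rho_{0,b_0}=1$.

We call $(j,b)$ the *address* of a label and $k$ the *target* of a link label.

**Lemma B.2 (Size and regularity).**

*(i) $\sum_ah_a^2\le CD^3K$ and $\tau_{K+1}\le CDK$.*

*(ii) For $q=0,1,2$, a storage label $(j,b)$ has $\|\nabla^qm_a\|\le Cs_j^{1-q}$, and a link label has $\|\nabla^qm_a\|\le C$.*

*(iii) Each point lies in the closed supports of at most two storage labels of each rank and at most $4D$ link labels.*

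*Proof.* (i) With $r=r(j)$,
$$\sum_{j^-<i\le j}s_i=2^{r/2}+\sum_{q<r}2^{r-q-1}2^{q/2}\le3s_j^2.$$
Hence $A_j\le CD(s_{j^-}+s_j^2+s_{j+1})$. Taking $j=K$ bounds $\tau_{K+1}=A_K$.

Each rank contributes at most $K$ to $\sum_{j=1}^Ks_j^2$, so $\sum_{j=0}^{K+1}s_j^2\le CDK$. Indices with the same $j^-$ have distinct ranks, so $\sum_{j=1}^Ks_{j^-}^2/s_j^2\le2\sum_{i=0}^Ks_i^2$. The storage labels therefore contribute $\sum_j(A_j/s_j)^2\le CD^3K$. The link labels contribute at most $2D\sum_ks_k^2\le CD^2K$.

(ii) Put $j^+=\min(j+2^{r(j)},K+1)$. The weight $W_j$ vanishes outside $[\tau_{j-1},\tau_{j^+}]$ and is nonconstant only on $I_{j-1}$, $I_j$ and $I_{j^+-1}$. Each of these intervals has length at least $s_j$. For the third, use $r(j^+)>r(j)$ when $j<K$.

On each such interval $I_i$, we have $W_j=\chi_iY_1+(1-\chi_i)Y_2$, where $Y_1,Y_2$ are affine with values in $[0,2A_j]$ and slopes in $[0,2]$. Since $A_j\ge s_j$, this gives $|W_j^{(q)}|\le CA_js_j^{-q}$.

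The radial functions $\chi(\|\cdot\|)$ and $\chi(2\|\cdot\|)$ are constant near the origin, so their gradients and Hessians are bounded independently of $D$. Thus the $q$-th derivatives of $\rho_{j,b}$ and $\bar\rho_{j,b}$ have norm at most $Cs_j^{-q}$. The product rule gives both claims.

(iii) For fixed $j$, different values of $b$ give disjoint supports. Indices of rank $r$ are at least $2^{r+1}$ apart, so their intervals $[\tau_{j-1},\tau_{j^+}]$ meet at most at endpoints. The functions $\kappa_j$ have disjoint supports. At any point this leaves two directions, one address per direction, and $2D$ pairs $(i,v)$. ∎

### B.3 A bounded version

A policy value is bounded and $F$ is not. We therefore place a copy of $F$ or $-F$ around each critical region of a periodic function. Put
$$Q=F+\sum_{i=1}^N\omega(\zeta_i)=Q_0+\sum_ah_am_a,$$
where
$$Q_0=\big[2u\chi_0(u)-u+\omega(u)\big]+\sum_{r,i}\big[\omega(z_{r,i})-2^{r/2}\omega(2^{-r/2}z_{r,i})\big].$$
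Each bracket depends on one coordinate and has first and second derivatives bounded by $C$. So $\|\nabla Q_0\|\le CD$ and $\|\nabla^2Q_0\|\le C$.

We also have $|Q_0|\le CD\sqrt K$ and $0\le\sum_ah_am_a\le2\tau_{K+1}+50D\sqrt K$, so $|Q|\le CDK$. Moreover $\partial_uQ=0$ for $|u|\ge\tau_{K+1}$, and $\partial_{z_{r,i}}Q=0$ for $|z_{r,i}|\ge6\cdot2^{r/2}$. We can thus fix $H=C_1DK$, with $C_1\ge1$ absolute, such that for all keys
$$\partial_iQ=0\ \text{ whenever }|\zeta_i|\ge H/3,\qquad \sup|\chi'|\cdot\sup|Q|\le H/2.\tag{5}$$

Write $y\in\mathbb R^{2N}$ as $y=2H\mathbf k+y'$, with $\mathbf k\in\mathbb Z^{2N}$ and $y'\in[-H,H)^{2N}$. Let $\varsigma$ be the majority sign among the $(-1)^{k_i}$, with ties going to $+1$. Let $\zeta(y)$ list the first $N$ coordinates $y_i'$ for which $(-1)^{k_i}=\varsigma$. Define
$$X(y)=\prod_{i=1}^{2N}\chi(|y_i'|/H),\qquad \tilde F(y)=\sum_{i=1}^{2N}(-1)^{k_i}\big(\omega(H)-\omega(y_i')\big)+\varsigma X(y)Q(\zeta(y)).$$
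Each term of the first sum is affine across the cell boundaries in its own coordinate, and $X$ vanishes near all cell boundaries. So $\tilde F$ is smooth and periodic.

Let $\mathcal A$ contain two copies $(a,\pm)$ of each label, with the same address and target. Set
$$\tilde h_{(a,\pm)}=\pm h_a,\qquad \tilde m_{(a,\pm)}(y)=\mathbf 1\{\varsigma=\pm1\}X(y)m_a(\zeta(y)).$$
Then $\tilde F=\tilde F_0+\sum_{a\in\mathcal A}\tilde h_a\tilde m_a$, where $\tilde F_0$ is defined like $\tilde F$ with $Q_0$ in place of $Q$. Only the numbers $\tilde h_a$ depend on the keys.

**Lemma B.3 (Bounded objective).**

*(i) There is a map $\operatorname{dec}$, independent of the keys, such that $\|\nabla\tilde F(y)\|\le\delta_0$ implies $\operatorname{dec}(y)=b_K$.*

*(ii) $|\tilde F|,|\tilde F_0|\le CD^3K$, $\|\nabla\tilde F_0\|\le CD$, and $\|\nabla^2\tilde F_0\|\le C$.*

*(iii) At every point, $\sum_a\tilde m_a\le C\sqrt K$, the link labels contribute at most $100D$ to this sum, and*
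$$\sum_a\|\nabla^2\tilde m_a\|+\sum_{a:\,\tilde m_a>0}\frac{\|\nabla\tilde m_a\|^2}{\tilde m_a}\le CD.$$

*Proof.* (i) Suppose $|y_i'|\ge H/3$ for some $i$. The first sum in $\tilde F$ has $i$-th derivative $\pm1$. By (5), the other term has $i$-th derivative at most $\frac12$ in absolute value. So $\|\nabla\tilde F\|\ge\frac12$.

Otherwise $X=1$ near $y$, and the gradient of $\tilde F$ in the selected coordinates is $\varsigma\nabla F(\zeta(y))$. Let $\operatorname{dec}(y)$ be the sign vector of the block $z_R$ of $\zeta(y)$, and apply Lemma B.1.

(ii) We have $\|\nabla X\|\le C\sqrt N/H\le C/K$ and $\|\nabla^2X\|\le CN/H^2\le C/K^2$. The first sum in $\tilde F$ has absolute value at most $2NH$, gradient norm at most $\sqrt{2N}$, and a bounded diagonal Hessian. Combine these with the bounds on $Q$ and $Q_0$.

(iii) Since $s_j\le K$, multiplication by $X$ preserves the bounds of Lemma B.2(ii). The support counts of Lemma B.2(iii) also persist. The storage labels thus have total value at most $C\sum_{r\le R}2^{r/2}\le C\sqrt K$, and the link labels at most $4D\cdot25$.

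Let $L_a=\sup\|\nabla^2\tilde m_a\|$. Summed over labels whose closed support contains a given point, these numbers total at most $C\sum_r2^{-r/2}+CD\le CD$. Finally, for $L_a>0$,
$$0\le\tilde m_a\big(y-\nabla\tilde m_a(y)/L_a\big)\le\tilde m_a(y)-\|\nabla\tilde m_a(y)\|^2/(2L_a).$$
Hence $\|\nabla\tilde m_a\|^2\le2L_a\tilde m_a$, which completes the proof. ∎

## C Lower bound analysis

It suffices to treat $L=\sigma=1$ and $\Delta\le1$. For general constants, start from the instance with gap $L\Delta/\sigma^2$, multiply the costs by $\sigma^2/L$, and replace $p_\theta$ by $p_{(L/\sigma)\theta}$. The new instance has constants $L,\sigma,\Delta$, and its squared gradient norms are multiplied by $\sigma^2$.

### C.1 The selection problem

Let $\delta_1\in(0,1)$ be a small absolute constant. The constants $C$ in this subsection do not depend on it. Set
$$\gamma=\delta_1(D^3K)^{-1/2},\qquad\mu=\Delta\gamma,\qquad\nu=\sqrt{\delta_1/(\mu D)}.$$
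The items are the labels in $\mathcal A$ and three more, denoted $\circ,\oplus,\ominus$. Their costs are
$$c_\circ=\xi,\qquad c_\oplus=\tfrac14,\qquad c_\ominus=-\tfrac14,\qquad c_a=\gamma\tilde h_a\quad(a\in\mathcal A).$$
Here $\xi$ is drawn afresh each round from the density $2\cos^2(\pi\xi)$ on $[-\frac12,\frac12]$.

For each item $a\ne\circ$, consider the open subset of $(0,1)^{d_w}$ on which coordinates $\circ$ and $a$ are smaller than all the others. Fix a smooth density $q_a$ with compact support in that set. These supports are disjoint. For $\theta\in\mathbb R^{2N}$, define
$$P_a(\theta)=\mu\tilde m_a(\nu\theta)\quad(a\in\mathcal A),\qquad P_{\oplus},P_{\ominus}=\frac14-\frac12\sum_{a\in\mathcal A}P_a(\theta)\pm2\gamma\mu\tilde F_0(\nu\theta),$$
$$p_\theta=\tfrac12\mathbf 1_{[0,1]^{d_w}}+\sum_{a\ne\circ}P_a(\theta)q_a.$$
The first component selects a uniformly random pair of items, and the component $q_a$ selects $\{\circ,a\}$. The policy class does not depend on the keys.

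**Lemma C.1 (Validity).** *If $\delta_1$ is small enough, Assumptions 1–3 hold with $B_c=M=L=\sigma=1$. Moreover $\int\|\nabla_\theta p_\theta\|^2/p_\theta\le\frac12$, $\sup V-\inf V\le\Delta$, and*
$$\nabla V(\theta)=\gamma\mu\nu\,\nabla\tilde F(\nu\theta).\tag{6}$$

*Proof.* Lemma B.2 gives $\|c\|^2\le\frac14+\frac18+C\delta_1^2\le1$. Lemma B.3 gives
$$\sum_{a\in\mathcal A}P_a\le C\delta_1,\qquad \gamma\mu\max(|\tilde F|,|\tilde F_0|)\le C\delta_1^2\Delta.$$
So $P_\oplus,P_\ominus\ge\frac18$. The weights $P_a$ sum to $\frac12$, so $p_\theta$ is a density. Since $\mathbb E\xi=0$,
$$V(\theta)=\text{const}+\tfrac14(P_\oplus-P_\ominus)+\sum_{a\in\mathcal A}\gamma\tilde h_aP_a=\text{const}+\gamma\mu\tilde F(\nu\theta).$$
This proves (6) and the bound on the range of $V$.

Since $\mu\nu^2D=\delta_1$, Lemma B.3 gives
$$\sum_{a\ne\circ}\|\nabla^2P_a\|\le C\delta_1,\qquad\sum_{a\in\mathcal A}\frac{\|\nabla P_a\|^2}{P_a}\le C\delta_1.$$
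Terms with $P_a=0$ have zero gradient and are omitted. Integrating the first bound along a segment shows that $M_\nabla=1/\sqrt2$ is valid. As $B_{\mathcal W}=\sqrt2$, we get $L=1$.

By Cauchy–Schwarz, $\|\sum_{a\in\mathcal A}\nabla P_a\|^2\le C\delta_1$. Also $\|\gamma\mu\nu\nabla\tilde F_0\|^2\le C\delta_1\gamma^2\mu D\le C\delta_1$. Hence $\|\nabla P_\oplus\|^2$ and $\|\nabla P_\ominus\|^2$ are at most $C\delta_1$. Disjointness of the supports now gives
$$\int\frac{\|\nabla_\theta p_\theta\|^2}{p_\theta}\le\sum_{a\ne\circ}\frac{\|\nabla P_a\|^2}{P_a}\le C\delta_1\le\frac12.$$
Thus $M=1$ is valid by Cauchy–Schwarz, and $\sigma=1$ is valid because $y_t^2\le2$. ∎

Fix such a $\delta_1$ with $\delta_1\le1/100$. From here on, absolute constants may depend on it.

### C.2 Rounds needed to recover the last key

**Lemma C.2 (Information bound).** *Let the keys be independent and uniform, and let $2^D\ge32T$. Suppose an on-policy learner outputs $\hat b$ after $T$ rounds and $\mathbb P(\hat b=b_K)\ge\frac12$. Then $\Delta T\ge\delta_2K^{5/2}D^{7/2}$ for an absolute constant $\delta_2>0$.*

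*Proof.* Whatever the keys are, at most a fraction $2^{-D}$ of the items have an address $(k,b_k)$ with $k\ge1$. So in any round,
$$\mathbb P(\text{the uniform component is used and selects such an item})\le2^{-D}.\tag{7}$$

Fix an even $j$ with $2\le j\le K-2$. Call an item *late* if its address is $(k,b_k)$ for some $k>j$. Call it *forward* if it is a link with address $(j,b_j)$ and target $j+1$.

A decision is *exceptional* if it contains a late item, or if it contains a forward item but not $\circ$. It is *informative* if it equals $\{\circ,a\}$ with $a$ forward. Let $N_j$ count the informative decisions.

*A reference experiment.* Let $\mathbb P^j$ be the law of the same experiment with the costs of late and forward items set to zero. The costs then depend only on $b_1,\dots,b_j$, so the learner's record is independent of the later keys.

Let $E$ be the event that some decision is exceptional or $\hat b=b_K$. Under $\mathbb P^j$, each of the $2T$ selected items is late with probability at most $2^{-D}$, and the guess is right with probability at most $2^{-D}$. A decision without $\circ$ must come from the uniform component, so (7) covers the remaining case. Therefore
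$$\mathbb P^j(E)\le(3T+1)2^{-D}\le\tfrac18.$$

*Stopping.* Put $n_*=(8\pi\gamma)^{-2}$. Stop the interaction as soon as a decision is exceptional or raises the number of informative decisions above $n_*$. The stopped record includes that decision but not its feedback.

Let $E'$ be the event that this record contains an exceptional decision, or that no stop occurs and $\hat b=b_K$. Given the keys, $E'$ is determined by the stopped record, and
$$\{\hat b=b_K,\ N_j\le n_*\}\subseteq E'\subseteq E.$$

*Change of measure.* Condition on the keys. The learner's choices and the sampled predictions have the same conditional laws in both experiments. Before the stop, the feedback laws differ only in informative rounds. In such a round they are translates of the law of $\xi$ by at most $\gamma$, because $s_{j+1}=1$.

The square root of the density of $\xi$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2$. Two such translates therefore have Hellinger affinity $\int\sqrt{pq}\ge1-\pi^2\gamma^2/2$.

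We now use backward induction over the rounds. After any history with at most $k$ informative observations remaining, the laws of the rest of the record have affinity at least $(1-\pi^2\gamma^2/2)^k$. Indeed, an informative observation contributes one such factor and lowers $k$ by one, while every other step contributes the factor $1$.

Two laws with affinity $A$ are at total variation distance at most $\sqrt{1-A^2}$. The stopped records are thus at distance at most $\pi\gamma\sqrt{n_*}=\frac18$. Averaging over the keys,
$$\mathbb P(\hat b=b_K,\ N_j\le n_*)\le\mathbb P(E')\le\mathbb P^j(E')+\tfrac18\le\tfrac14.$$
It follows that $\mathbb P(N_j>n_*)\ge\frac14$, and so $\mathbb EN_j\ge n_*/4$.

*Counting.* There are at least $K/4$ admissible values of $j$, and a decision is informative for at most one of them. By Lemma B.3(iii) and (7), a round is informative for some $j$ with probability at most $100\mu D+2^{-D}$. Hence
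$$Kn_*/16\le100\mu DT+1.$$
The left side is at least $2$ because $\delta_1\le1/100$. So $T\ge Kn_*/(3200\mu D)$. Substituting the values of $n_*$, $\gamma$ and $\mu$ proves the lemma. ∎

### C.3 Proofs of the main statements

*Proof of Theorem 2.2.* Take $D=\lceil\log_2(32T)\rceil$, and let $K$ be the smallest power of two with $\delta_2K^{5/2}D^{7/2}>\Delta T$. The hypotheses give $\sqrt T\le\Delta T\le T$. For a large enough $T_0$, we therefore have $D^2\le K\le T$, so that $R\le D\le\sqrt K$. We also have
$$K\le C(\Delta T)^{2/5}D^{-7/5}.$$
The dimensions satisfy $d_\theta=2N\le6D^2$ and $d_w\le CKD2^D\le CT^{7/5}$. Lemma C.1 gives (i).

For (ii), draw the keys uniformly and set $\hat b=\operatorname{dec}(\nu\hat\theta)$. By Lemma C.2, $\hat b\ne b_K$ with probability more than $\frac12$. On that event, Lemma B.3(i) and (6) give
$$\|\nabla V(\hat\theta)\|^2>(\delta_0\gamma\mu\nu)^2=\delta_0^2\delta_1^4\,\Delta K^{-3/2}D^{-11/2}\ge C^{-1}\Delta^{2/5}T^{-3/5}D^{-17/5}.$$
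Take expectations, and choose keys for which the conditional expectation is at least its average. ∎

*Proof of Proposition 2.3.* Lemma C.1 gives the values of $B_c$ and $M$.

(i) Let $P$ range over the compact set of nonnegative weight vectors with sum $\frac12$. The density $\frac12+\sum_aP_aq_a$ is smooth in $(P,\hat c)$ and at least $\frac12$ on the closed cube. Inverting its successive conditional distribution functions gives a map $\mathcal K(P,\varepsilon)$ that sends a uniform $\varepsilon$ to this density (Rosenblatt, 1952). By the implicit function theorem and compactness, $\mathcal K$ has bounded first and second derivatives in $P$.

The weights $P(\theta)$ are smooth and periodic. So $\mu_\theta(\varepsilon)=\mathcal K(P(\theta),\varepsilon)$ has bounded first and second derivatives in $\theta$. Multiplying all predictions by a small positive constant makes both bounds at most $1$. This changes neither the decisions nor the integrals in Lemma C.1.

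(ii) The mean cost lies in the unit ball, so the class is realizable. The gradient of $(y_t-w_t^\top\phi)^2$ has norm at most $2\|w_t\|^2\|c_t-\phi\|\le8$. The second-moment bound follows from $(w_t^\top\phi)^2\le2$ and Lemma C.1.

(iii) For a uniformly random pair, $\mathbb E[ww^\top]$ has smallest eigenvalue $2(d_w-2)/(d_w(d_w-1))\ge1/d_w$. Every policy uses this component with probability $\frac12$. The Hessian of the nuisance risk is $2\mathbb E[ww^\top]$, so it is at least $I/d_w$ under every policy. ∎
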